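# A short proof of the competitive and drone-impact bounds for relief distribution with trucks and drones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relief distribution problem, $k$ trucks supply the damaged villages of a known road network. They are supported by $m$ drones of relative speed $\alpha$, which can detect damage but cannot deliver. Neugebauer, Otto and Schmidt showed that their policy Optimistic has competitive ratio exactly $\min\{2,1+\alpha\lceil m/k\rceil\}$, and that no deterministic policy does better when $1/\alpha$ is an integer. We give a short, self-contained proof of this result and of their other main bounds on competitive and drone-impact ratios. One star with equal edge lengths replaces their four-case tightness proof, and such stars supply all the other examples except one. We also show that Optimistic is optimal among deterministic policies when $\alpha$ is an integer and there are at least two trucks.

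## 1 Introduction

After a disaster, relief teams may know where the villages are without knowing which of them need help. A drone can find out, but a village that it reports as damaged still requires a truck. Neugebauer, Otto and Schmidt [1] model this situation as the *relief distribution problem (RDP)*.

They judge an online policy against two benchmarks. The *competitive ratio* compares its completion time with that of a planner who knows the damage in advance. The *drone-impact ratios* compare it with the completion time of a fleet without drones. Their main result, collected in [1, Table 2], bounds these ratios for arbitrary deterministic policies and for two particular ones, Optimistic and Regretless. Its centerpiece is the exact competitive ratio of Optimistic. The proof takes 26 lemmas, many of which build an example for one range of the parameters.

This paper makes three contributions.

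- We obtain the competitive ratio of Optimistic for all fleet sizes and drone speeds without a case distinction. The idea is to fix the time horizon $T=\max\{\lceil m/k\rceil,1/\alpha\}$ first, and then take the largest uniform star that the fleet can inspect in time $T$.
- We derive the remaining bounds of [1, Table 2] from the same family of stars and one further small graph. The arguments hold however the policies break ties between optimal tours.
- For integer $\alpha$ and at least two trucks, we raise the lower bound for deterministic policies from $2-\frac1{2\alpha}$ to the tight value $2$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 proves them, and Section 6 concludes. No result from the literature is used in the proofs.

## 2 Literature review

Online routing with known locations was studied by Bampis et al. [2], in a model where release times are unknown. Otto et al. [3] and Nguyen and Akella [4] analyze the competitive ratio of a ground vehicle assisted by a drone when roads may be blocked. Wang, Poikonen and Golden [5] and Agatz, Bouman and Schmidt [6] bound the savings from drones under full information. The device of letting trucks drive the drones' routes already appears in [5]. The factor 2 obtained by running two optimal stages in succession has a counterpart in scheduling with testing [7].

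The only earlier analysis of RDP that we know is [1], and we owe it the model, both policies and the use of stars. Our general inequalities follow its arguments. Our two adversaries are streamlined versions of those in its Lemmas 24 and 25, and the damage pattern used against Regretless is also taken from it. The simplification lies in the choice and analysis of the instances (Table 1).

| Result | Proof in [1] | Proof here |
|---|---|---|
| Tight competitive ratio of Optimistic | Lemmas 17–20: three stars and a graph with three node types | Lemma 4: one star |
| Competitive lower bounds for Regretless | Lemmas 21–23 | Lemma 5 |
| Competitive lower bounds for all policies | Lemmas 24–26 | Lemmas 6 and 7 |
| Best-case drone impact | Lemmas 4, 9, 10: a star with two edge lengths and an averaging argument | Section 5.3: a large uniform star |

*Table 1: The extreme instances in the two proofs.*

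We also repair two steps in the March 2026 version of [1]; the statements concerned remain true. The proof of its Lemma 15 bounds the drone-only makespan by that of the whole fleet, which is not valid in general. The example in its Lemma 13 has an edge of length $\alpha-1+\varepsilon$, which is negative for $\alpha<1$ and small $\varepsilon$. Section 5.4 uses a corrected and smaller form of that example.

## 3 The relief distribution problem (RDP)

### 3.1 The problem under full information

Fix integers $k,m\ge1$ and a real number $\alpha>0$, and write
$$q=\lceil m/k\rceil .$$
An instance consists of a connected undirected graph with positive edge lengths and a set $D$ of *damaged* villages. The nodes of the graph are a depot and a nonempty set $C\supseteq D$ of villages. Distances are shortest-path distances.

There are $k$ trucks of speed $1$ and $m$ drones of speed $\alpha$. Each vehicle follows a *tour*, that is, a possibly empty closed walk from the depot. Every village must be visited by some vehicle, and every damaged village by a truck. The *makespan* is the time of the last return to the depot. Its minimum is denoted by $\mathrm{OPT}$.

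For $W\subseteq C$, let $\mathrm{TSP}_{i,j}(W)$ be the least makespan in which $i$ trucks and $j$ drones can visit $W$, with damage ignored. We abbreviate the *joint* makespan and the truck-only *baseline* as
$$J=\mathrm{TSP}_{k,m}(C),\qquad B=\mathrm{TSP}_{k,0}(C).$$

### 3.2 The problem under uncertain damage

An online policy knows the graph, but learns whether a village is damaged only when some vehicle first reaches it. We write $\mathrm{ALG}$ both for a policy and for its makespan. Its competitive ratio and its worst-case and best-case drone-impact ratios are
$$\sigma(\mathrm{ALG})=\sup\frac{\mathrm{ALG}}{\mathrm{OPT}},\qquad \bar\omega(\mathrm{ALG})=\sup\frac{\mathrm{ALG}}{B},\qquad \underline\omega(\mathrm{ALG})=\inf\frac{\mathrm{ALG}}{B},$$
taken over all instances with the given $k,m,\alpha$.

### 3.3 Discussion of assumptions

As in [1], policies are deterministic, information is shared instantly, service takes no time, and capacities and ranges are unlimited. Vehicles may wait. Our lower bounds hold even if they may also stop or turn around inside an edge. All our examples are planar and satisfy the triangle inequality.

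## 4 Overview of main results

Optimistic inspects all villages as quickly as possible with the whole fleet, and then sends the trucks to the damaged villages they have missed. Regretless starts from optimal truck-only tours and uses the drones to shorten them. Section 5.2 gives the precise definitions. We write $\mathbb N=\{1,2,\dots\}$.

**Theorem 1** (Neugebauer, Otto and Schmidt [1]). *Let $k,m\in\mathbb N$ and $\alpha>0$, and let $\mathrm{ALG}$ be any deterministic online policy.*

**(a)** *We have $\underline\omega(\mathrm{ALG})\ge\frac1{1+\alpha q}$ and $\underline\omega(\mathrm{Optimistic})\le\frac1{1+\alpha m/k}$. If $k$ divides $m$, the latter bound also holds for Regretless.*

**(b)** *We have $\bar\omega(\mathrm{ALG})\ge1=\bar\omega(\mathrm{Regretless})$ and*
$$1+\min\{\alpha,\tfrac1\alpha\}\le\bar\omega(\mathrm{Optimistic})\le\min\{2,\ 1+\tfrac1\alpha\lceil k/m\rceil,\ 1+\alpha q\}.$$

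**(c)** *We have $\sigma(\mathrm{Optimistic})=\min\{2,1+\alpha q\}$.*

**(d)** *We have $\sigma(\mathrm{Regretless})\le1+\alpha q$, with equality if $b=1/\alpha\in\mathbb N$ and $b+q-1\le kb$. If $\alpha\in\mathbb N$ and $\lceil\alpha m/k\rceil\le k$, then $\sigma(\mathrm{Regretless})\ge1+\lceil\alpha m/k\rceil$.*

**(e)** *We have*
$$\sigma(\mathrm{ALG})\ge\begin{cases}\min\{2,1+\alpha q\}&\text{if }1/\alpha\in\mathbb N,\\ 2-\frac1{2\alpha}&\text{if }\alpha\in\mathbb N,\\ \min\{2\alpha,2/\alpha\}&\text{for every }\alpha.\end{cases}$$

Two details are slightly stronger than in [1]. The term $1+\alpha q$ in (b) is added, and the condition in (d) is stated there as $b+q-1\le k$.

By (c) and (e), Optimistic is optimal among deterministic policies when $1/\alpha\in\mathbb N$. The next result gives the same conclusion for a range of fast drones. It is not needed for Theorem 1.

**Theorem 2.** *If $\alpha\in\mathbb N$ and $k\ge2$, every deterministic online policy satisfies $\sigma(\mathrm{ALG})\ge2=\sigma(\mathrm{Optimistic})$.*

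## 5 Drone-impact and competitive ratio analysis

Sections 5.1 and 5.2 collect the general inequalities. Sections 5.3 and 5.4 prove parts (a) and (b) of Theorem 1. Section 5.5, which does not depend on those two sections, proves parts (c)–(e) and Theorem 2.

### 5.1 Notation and basics

**Lemma 1.** *For every instance and every policy,*
$$\max\{J,\mathrm{TSP}_{k,0}(D)\}\le\mathrm{OPT}\le\mathrm{ALG},\tag{1}$$
$$J\le B\le(1+\alpha q)J,\qquad J\le\tfrac1\alpha\lceil k/m\rceil B.\tag{2}$$

*Proof.* Relations (1) and $J\le B$ follow from the definitions. In a joint plan of makespan $J$, each drone tour has length at most $\alpha J$. Distributing these tours among the trucks, at most $q$ to each, gives $B\le J+q\alpha J$. Distributing optimal truck-only tours among the drones, at most $\lceil k/m\rceil$ to each, gives the last inequality. ∎

For $s,r\in\mathbb N$, let $G(s,r)$ be the star with the depot at its center, $ks+mr$ leaves, and edges of length $\frac12$. A shortest tour through $j$ leaves takes a truck time $j$ and a drone time $j/\alpha$.

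**Lemma 2.** *On $G(s,r)$ we have $\mathrm{TSP}_{k,0}(W)=\lceil|W|/k\rceil$ for all $W\subseteq C$, and hence $B=s+\lceil mr/k\rceil$. If $|D|\le ks$, then $J\le\mathrm{OPT}\le\max\{s,r/\alpha\}$.*

*Proof.* The trucks do best by sharing $W$ as evenly as possible. For the last claim, give $s$ leaves to each truck, so that all damaged leaves are among them, and give $r$ leaves to each drone. ∎

### 5.2 RDP policies: Optimistic and Regretless

Both policies may break ties by any deterministic rule.

**Optimistic** first executes a joint plan of makespan $J$. Let $D'$ be the set of damaged villages that no truck visits in this stage. At time $J$, the trucks start optimal tours through $D'$. The makespan is $J+\mathrm{TSP}_{k,0}(D')$.

**Regretless** computes truck-only tours of makespan $B$ and assigns the drones to them as evenly as possible. It then treats each tour as follows.

- *Initial plan.* The tour's sequence of villages is cut into consecutive, possibly empty segments. The truck takes the first segment. Each of its drones takes one of the others and flies it in reverse. Every segment is joined to the depot by shortest paths, and the cuts are chosen to minimize the longest resulting duration.
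- *Replanning.* The truck replans on reaching the last village of its segment, or at time $0$ if the segment is empty. It takes a shortest route to the depot through all villages of its original tour that it has not visited and that are not known to be undamaged. The drones finish their tours.

The proofs are unaffected if the truck's segment of a nonempty tour is required to be nonempty.

**Lemma 3.** *For every instance,*
$$\mathrm{Optimistic}\le J+\min\{\mathrm{TSP}_{k,0}(D),\ \alpha qJ\},\qquad \mathrm{Regretless}\le B.\tag{3}$$

*Proof.* The set $D'$ is contained in $D$. It is also covered by the first-stage drone tours, which the trucks can drive in time $\alpha qJ$ by taking at most $q$ each.

Under Regretless, giving a whole tour to its truck is an admissible way to cut it, so all drones return by time $B$. A truck follows its original tour until it replans, and the rest of that tour is then an admissible route. So the trucks also return by time $B$. ∎

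### 5.3 Best-case drone-impact ratio analysis

*Proof of Theorem 1(a).* By (1) and (2), $\mathrm{ALG}\ge J\ge B/(1+\alpha q)$.

For the upper bounds, take $G(s,r)$ with $r=\lfloor\alpha s\rfloor$ and $D=\emptyset$, and let $s\to\infty$. Lemma 2 gives $B/s\to1+\alpha m/k$, so it suffices to show that the makespan is at most $s+O(1)$. For Optimistic, the makespan is $J\le s$.

For Regretless with $m=qk$, each truck-only tour contains exactly $s+qr$ leaves and receives $q$ drones. Within time $s$, the truck can handle at most $s$ leaves and each drone at most $r$. The optimal cuts therefore assign exactly these numbers, and the truck replans at time $s-\frac12$. Each drone visits leaves at intervals of $1/\alpha$ and is home by time $s$, so at that moment it has at most $1+\alpha/2$ leaves left. Hence the truck returns by time $s+q(1+\alpha/2)$. ∎

### 5.4 Worst-case drone-impact ratio analysis

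*Proof of Theorem 1(b).* If $D=C$, then $\mathrm{ALG}\ge B$ by (1). All the upper bounds follow from (2), (3) and $\mathrm{TSP}_{k,0}(D)\le B$. It remains to prove the lower bound for Optimistic. We take $D=C$.

For $\alpha>1$, use a single village at distance $\frac12$ from the depot. Then $B=1$ and $J=1/\alpha<1$. No truck visits the village in the first stage, so the makespan is $1/\alpha+1$.

For $\alpha\le1$, fix $0<\varepsilon<\alpha$ and take a star with $k$ edges of length $\frac12$. Add one more village, joined to the depot by an edge of length $\frac\alpha2$ and to one leaf by an edge of length $\frac{1-\alpha}2+\varepsilon$. The resulting triangle has perimeter $1+\varepsilon$, so $B\le1+\varepsilon$.

No vehicle can visit an original leaf and return in time less than $1$. Sending the trucks to these leaves and a drone to the added village thus shows that $J=1$. Every tour through two villages has length greater than $1$, so the trucks miss one of the $k+1$ villages in the first stage. Serving it takes time at least $\alpha$. The ratio is therefore at least $(1+\alpha)/(1+\varepsilon)$, and we let $\varepsilon\to0$. ∎

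### 5.5 Competitive ratio analysis

#### 5.5.1 Upper bounds

Relations (1)–(3) give
$$\mathrm{Optimistic}\le\min\{2,1+\alpha q\}\,\mathrm{OPT},\qquad \mathrm{Regretless}\le B\le(1+\alpha q)\,\mathrm{OPT}.$$
These are the upper bounds in (c) and (d).

#### 5.5.2 Lower bound for Optimistic

The following lemma completes the proof of (c).

**Lemma 4.** *For all $k,m,\alpha$, there is an instance with $\mathrm{Optimistic}/\mathrm{OPT}=\min\{2,1+\alpha q\}$.*

*Proof.* Take $G(s,r)$ with
$$T=\max\{q,1/\alpha\},\qquad s=\lfloor T\rfloor\ge q,\qquad r=\lfloor\alpha T\rfloor\ge1 .$$
Tours of makespan $t$ cover at most $k\lfloor t\rfloor+m\lfloor\alpha t\rfloor$ leaves. Since $T$ or $\alpha T$ is an integer, this is less than $ks+mr$ whenever $t<T$. Together with Lemma 2, this gives $J=T$.

In the first stage, which does not depend on $D$, the trucks therefore visit at most $ks$ leaves and miss at least $m$. Let $D$ consist of $m$ missed leaves. The second stage then takes time $\lceil m/k\rceil=q$. Since $m\le kq\le ks$, Lemma 2 gives $\mathrm{OPT}=T$. The ratio is $1+q/T=\min\{2,1+\alpha q\}$. ∎

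#### 5.5.3 Lower bounds for Regretless

**Lemma 5.** *If $s,r\in\mathbb N$ satisfy $s+\lceil mr/k\rceil-1\le ks$, then*
$$\sigma(\mathrm{Regretless})\ge\frac{s+\lceil mr/k\rceil}{\max\{s,r/\alpha\}}.$$

*Proof.* On $G(s,r)$, one of the truck-only tours contains $B=s+\lceil mr/k\rceil$ leaves. Damage all of them except the first. The truck of this tour visits the first leaf, either within its segment or because it replans at time $0$. It also visits the $B-1$ damaged leaves, so the makespan is at least $B$. Since $|D|=B-1\le ks$, Lemma 2 gives $\mathrm{OPT}\le\max\{s,r/\alpha\}$. ∎

The choices $(s,r)=(1/\alpha,1)$ and $(s,r)=(1,\alpha)$ complete the proof of (d).

#### 5.5.4 Lower bounds for any online policy

We say that a leaf is *found* by its first visitor, with simultaneous visits ordered arbitrarily. An adversary may decide the status of a leaf when it is found. Since the policy is deterministic, it behaves identically when the resulting set $D$ is fixed in advance.

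**Lemma 6.** *For every $s\in\mathbb N$ and every deterministic policy,*
$$\sigma(\mathrm{ALG})\ge\frac{\min\{2/\alpha,\ s+q,\ 2s\}}{\max\{s,1/\alpha\}}.$$

*Proof.* On $G(s,1)$, declare every leaf found by a drone damaged until $ks$ leaves are damaged. Declare all other leaves undamaged. By Lemma 2, $\mathrm{OPT}\le\max\{s,1/\alpha\}$.

If some drone visits two leaves, then $\mathrm{ALG}\ge2/\alpha$. Otherwise the drones find $x\le m$ leaves. The trucks visit the other $ks+m-x$ leaves, as well as $\min\{x,ks\}$ damaged ones. This makes at least $\min\{ks+m,2ks\}$ leaves, so $\mathrm{ALG}\ge\min\{s+q,2s\}$. ∎

The choices $s=1/\alpha$ and $s=1$ give the first and third bounds in (e). The next lemma gives the second and completes the proof of Theorem 1.

**Lemma 7.** *If $\alpha\in\mathbb N$, every deterministic policy has $\sigma(\mathrm{ALG})\ge2-\frac1{2\alpha}$.*

*Proof.* Take $G(1,\alpha)$. It has $k+m\alpha$ leaves, and $\mathrm{OPT}\le1$ whenever $|D|\le k$.

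By a time $\theta\le1$, each truck has visited at most one leaf. Say that it *claims* this leaf at time $\theta$. A truck that has visited no leaf claims the leaf on whose edge it stands, and claims nothing if it is at the depot. Then
$$\text{if some damaged leaf is unclaimed at time }\theta,\text{ we have }\mathrm{ALG}\ge\theta+1.\tag{4}$$
Indeed, the truck that serves this leaf either visits two leaves, or at time $\theta$ must still travel at least $\frac12$ to the leaf and $\frac12$ back.

Run the policy with $D=\emptyset$ until $\theta=1-\frac1{2\alpha}$. A drone reaches its $j$-th leaf no earlier than time $(j-\frac12)/\alpha$. So the drones visit at most $m(\alpha-1)$ leaves strictly before $\theta$, while the trucks claim at most $k$. Some leaf $v$ is therefore neither claimed nor visited before $\theta$. With $D=\{v\}$, all movements up to time $\theta$ are unchanged, and (4) gives $\mathrm{ALG}\ge2-\frac1{2\alpha}$. ∎

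With two or more trucks, the adversary can afford a second damaged leaf, which it uses to occupy a truck.

*Proof of Theorem 2.* Use the same star and $\theta=1$. Up to time $1$, declare only one leaf damaged, namely the first leaf $u$ found by a drone, if there is one. Let $U$ consist of all leaves not found by a drone by time $1$, together with $u$ if it exists.

The drones find at most $m\alpha$ leaves by time $1$, so $|U|\ge k+1$ if $u$ exists. Otherwise $U=C$, and again $|U|\ge k+1$. Hence some $v\in U$ is unclaimed at time $1$. Either $v=u$, or $v$ is still unvisited and we declare it damaged too. Since $|D|\le2\le k$, we have $\mathrm{OPT}\le1$, whereas (4) gives $\mathrm{ALG}\ge2$. Finally, $\sigma(\mathrm{Optimistic})=2$ by Theorem 1(c). ∎

## 6 Conclusions and future research directions

Apart from one example containing a triangle, the main bounds for RDP rest on two operations: handing tours from one vehicle type to the other, and counting leaves on a uniform star. Choosing the time horizon before the star removes the case analysis from the competitive ratio of Optimistic.

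The authors of [1] stress that a policy with the best competitive ratio can be slower than trucks alone, even with fast drones. Theorem 2 and Theorem 1(b) establish this for all integers $\alpha\ge2$ and $k\ge2$: Optimistic is then optimal among deterministic policies, yet its worst-case drone-impact ratio is at least $1+1/\alpha$.

Our results do not determine the best deterministic competitive ratio for one truck and $\alpha>1$, or when neither $\alpha$ nor $1/\alpha$ is an integer. Randomized policies also remain to be studied.
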